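# Approximate Slack Matching with Conditional Communication and Data-Dependent Delays

Claude

*Autonomous unpublished manuscript*

Abstract— **We study slack matching for systems whose delays and communication actions depend on the data. The input is a list of runs, each divided into rounds and given a target time. Every channel is a FIFO whose latency does not depend on its depth. We give a polynomial-time algorithm that meets every target within a factor $1+\epsilon$. Suppose that the conditionals are split–merge pairs nested to depth $d$, and that each channel is used at a roughly steady rate of at least $r$. Then the buffer cost is $O((d+1)\log(\mathrm{OPT}/r)/\epsilon)$ times the optimum OPT, plus an allowance on each channel for burstiness and for offsets inside the branches. Topology and delays are otherwise arbitrary. Unless NP has quasi-polynomial algorithms, the factor $\log\mathrm{OPT}$ is optimal, and no polylogarithmic ratio is possible if $\epsilon=0$ or if the conditionals are unrestricted. If latency grows with depth, meeting the targets within a factor $3/2$ is NP-hard at any cost.**

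## I. Introduction

An asynchronous circuit is a collection of processes that exchange messages over channels. A process stalls when it must write to a full channel. The speed of the circuit therefore depends on the *slack* of its channels, that is, on how many messages they can hold. In a slack elastic system [15], adding slack does not alter the computation. *Slack matching* asks for the cheapest slack with which the system reaches a target cycle time $\tau_0$.

Prakash and Martin [18] expressed this problem as a mixed integer linear program (MILP). Their formulation needs constant delays, and it needs every channel to be used in every cycle. They left conditional communication as the next problem. Many circuits violate both requirements by design: an adder finishes early on most operands, and a processor sends each instruction to only one unit. For such circuits we know of no polynomial-time method with a nontrivial guarantee on its cost.

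We give such a method and prove limits on what can be guaranteed. Two modeling restrictions apply. Executions are divided into rounds, and the two ends of a channel use it in the same rounds. Also, the latency of a channel is independent of its slack, as in an ideal circular buffer. Section VI shows that no such guarantee is possible for linear chains of buffers unless P = NP.

### A. Motivation

Consider one sender and one receiver. The receiver is slow on the first message, and the sender is slow on the thousandth. If the channel holds fewer than about a thousand messages, the two delays add. If it holds more, they overlap. The running time is thus a step function of the slack. In a larger system, progress may require large changes to several channels at once, and no small change reveals which ones.

We show that this lack of convexity is limited. Take any slack assignments that meet the target, average them, and enlarge the average by a logarithmic factor. Under the conditions of Section II, the result nearly meets the target. The proof converts a critical path into a linear inequality, and these inequalities drive the algorithm.

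### B. Outline

Section II defines the model and its parameters. Section III proves the approximate convexity (Theorem 1), and Section IV gives the algorithm (Theorem 2). Section V applies it to unconditional systems and to the mean cycle time under independent random data. Section VI proves the lower bounds (Theorems 3–5). Section VII discusses prior work, and Section VIII concludes.

## II. Event-Rule Systems with Conditional Communication

We use the event-rule systems of Burns [5], with two changes. A rule may be active in only some rounds, and its delay may vary from round to round.

### A. Systems and Runs

A *system* has a finite set of *transitions*, a finite set of *rules* $\rho=(u,v)$ between transitions, and $m$ *channels*. Each channel $e$ has its own *acknowledge rule*. Every other rule is *fixed* and has an integer offset $k_\rho\ge0$. A *slack vector* $n$ gives each channel an integer $n_e\ge1$, which is the offset of its acknowledge rule.

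For instance, a channel with send transition $u$, receive transition $v$ and $k$ initial messages has a fixed rule $(u,v)$ of offset $k$. Its acknowledge rule is $(v,u)$, and $n_e$ counts its initially empty places. Sequencing inside processes is expressed by further fixed rules.

A *run* has rounds $[N]=\{1,\dots,N\}$. It gives each transition $v$ a set $R_v\subseteq[N]$ of active rounds, and each rule $\rho=(u,v)$ a set $R_\rho\subseteq R_u\cap R_v$. We write $R_e$ for the set of the acknowledge rule of $e$. Rules that are never active are deleted from the run.

The *event graph* $G(n)$ has a vertex $(v,t)$ for each $t\in R_v$, and two kinds of arcs.

- A *succession arc* goes from $(v,t)$ to the next event of $v$.
- For a rule $\rho=(u,v)$ of offset $k$ and $t\in R_\rho$, an arc goes from $(u,t)$ to $(v,t')$, where $t'$ is $k$ places after $t$ in $R_\rho$. The arc is absent if there is no such $t'$.

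Rounds never decrease along an arc. We require that the arcs of offset zero form no cycle, so $G(n)$ is acyclic.

The run assigns an arbitrary nonnegative rational delay to each succession arc and each arc of a fixed rule. Acknowledge arcs have delay zero. This loses nothing, since a backward latency can be put on a fixed rule inserted just before the acknowledge rule. The *completion time* $T(n)$ is the largest total delay of a path in $G(n)$. It is nonincreasing in $n$, and a channel with $n_e\ge N$ has no acknowledge arcs.

A *workload* is an explicit list of runs, each with a target $T_0$, such as $N\tau_0$. Each channel has a positive integer cost $c_e$ per unit of slack. We assume that the targets can be met, and write OPT for the least cost $c\cdot n$ of meeting them all.

### B. Parameters of a Run

A rule is *conditional* if $R_\rho\ne[N]$. A fixed rule $\rho=(u,v)$ is *plain* if $R_\rho=R_u$, and is a *gate* otherwise. A conditional send is a gate.

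A gate $(u,u')$ is *screened* from a transition $z$ if there is a plain rule $(u,b)$ of offset zero such that every path of rules from $u'$ to $z$ that avoids $u$ contains $b$. For each $z$, count the transitions $u\ne z$ that are the source of a gate not screened from $z$. The largest count is the *branching depth*. It never exceeds the number of gates.

*Example 1:* Consider a split $u$, a merge $b$, and a set $U$ of other transitions forming one branch. Every rule leaving $U$ ends at $u$ or $b$. In each of its rounds the split tells the merge which branch was taken, which gives a plain rule $(u,b)$ of offset zero. The gates from $u$ into $U$ are then screened from every transition outside $U$. If all gates arise in this way, the branching depth is at most the nesting depth of the branches. The number of branches and the remaining topology do not matter.

*Assumption 1:* We are given $d,\mu,\sigma\ge0$ and $0<r\le1$ such that every run satisfies the following.

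1. Its branching depth is at most $d$.
2. Whenever a path of conditional plain rules leads from one transition to another, there is such a path of total offset at most $\mu$.
3. Each channel $e$ used in the run has a given rate $r_e\in[r,1]$ such that, for every interval $I\subseteq[N]$,
$$\tfrac12r_e|I|-\sigma\le|R_e\cap I|\le2r_e|I|+\sigma.\tag{1}$$

The rates may differ between runs. Every workload satisfies the assumption for some values of the parameters, and the guarantee depends on those values.

## III. Linear Bounds on the Completion Time

Fix a run satisfying Assumption 1, a number $C>0$, and a vector $x$ with $x_e\ge1$ and $\sum_ex_e\le S$. Put
$$\beta=2\mu+2\sigma+3,\qquad \eta=\frac{(d+1)(1+\ln(S/r))}{C},$$
and round $x$ to the slack vector
$$n_e=\lceil4Cx_e+2\beta+\sigma\rceil.\tag{2}$$

We compare $n$ with an arbitrary slack vector $n^*$ by trying to follow a critical path of $G(n)$ in $G(n^*)$. A channel with $n_e^*>n_e$ makes us overshoot, and we miss events until other channels let us catch up. We first bound the number of rounds needed to cross one channel.

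*Lemma 1:* Let $(u,v)$ be the acknowledge rule of $e$.

(a) Each arc of this rule in $G(n)$ advances at least $(2Cx_e+\beta)/r_e$ rounds.

(b) Let $v'$ be reachable from $v$ by a possibly empty path of conditional plain rules, and let $\lambda=(2n_e^*+\beta)/r_e$. If $t\in R_u$ and $t+\lambda\le N$, then $G(n^*)$ has a path from $(u,t)$ to an event of $v'$ in a round at most $t+\lambda$.

*Proof:* (a) An arc from round $t$ to round $t'$ has $n_e=|R_e\cap(t,t']|\le2r_e(t'-t)+\sigma$. Now apply (2).

(b) Let $k=n_e^*+\mu+1$. By (1), the $\lceil2(k+\sigma)/r_e\rceil\le\lambda$ rounds after $t$ contain at least $k$ elements of $R_e$. Follow succession arcs to the first round of $R_e$ at or after $t$, and take the acknowledge arc. We arrive no later than the $(n_e^*+1)$th element of $R_e$ after $t$.

Continue to $v'$ along plain rules of total offset at most $\mu$. Active sets can only grow along a path of plain rules, and $R_v\supseteq R_e$. Each of these rules is therefore active throughout $R_e$, and each unit of offset uses up at most one further element of $R_e$. ■

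The next lemma shows that one linear inequality suffices to catch up by a given event.

*Lemma 2:* Let $y_0,\dots,y_i$ be a path in $G(n)$. We can compute in polynomial time a linear form $F$ with nonnegative coefficients such that

- $F(x)\le\eta$, and
- if $F(n^*)\le1$, then $G(n^*)$ has a path from every $y_j$ to $y_i$.

*Proof:* Let $z$ be the transition of $y_i$. For each transition $u$ on the path, let $\ell(u)$ be the index of its last visit and $t(u)$ the round of that visit.

**Exits and checkpoints.** For $u\ne z$, the arc leaving $y_{\ell(u)}$ belongs to a rule $(u,u')$ with $\ell(u')>\ell(u)$. Call this rule the *exit* of $u$, with one exception. If it is a gate screened from $z$ by a rule $(u,b)$, take $(u,b)$ as the exit instead. In that case the rest of the path goes from $u'$ to $z$ and avoids $u$. It therefore visits $b$, and $\ell(b)>\ell(u)$.

Call $u$ a *checkpoint* if $u=z$ or its exit is a gate. There are at most $d+1$ checkpoints. Following exits increases $\ell$, so from each $u$ we reach a first checkpoint $K(u)$.

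**The form.** For a checkpoint $\kappa$, take the transitions $u$ with $K(u)=\kappa$ whose exits are acknowledge rules. List them by decreasing $\ell(u)$, and let $e_1,\dots,e_p$ be the corresponding channels. These channels are distinct. Define
$$X_j=\sum_{l\le j}\frac{x_{e_l}}{r_{e_l}},\qquad F_\kappa(n^*)=\sum_{j=1}^p\frac{n^*_{e_j}}{C\,r_{e_j}X_j},\qquad F=\sum_\kappa F_\kappa .$$
If $p\ge1$, then $X_1\ge1$ and $X_p\le S/r$, so
$$C\,F_\kappa(x)=1+\sum_{j\ge2}\frac{X_j-X_{j-1}}{X_j}\le1+\ln(S/r).$$
Hence $F(x)\le\eta$.

Now suppose $F(n^*)\le1$. Since the $X_j$ increase, for every checkpoint and every $j$ we have
$$\sum_{l\le j}\frac{n^*_{e_l}}{r_{e_l}}\le CX_j.\tag{3}$$

**Catching up.** Each $y_j$ reaches the last visit to its transition by succession arcs. By induction on decreasing $\ell(u)$, it suffices to show that for $u\ne z$ the event $y_{\ell(u)}$ reaches a later last visit in $G(n^*)$.

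Suppose the exit of $u$ is a fixed rule. If it is the rule the path took, its arc is also in $G(n^*)$. If it is a screening rule $(u,b)$, it leads to $(b,t(u))$, and $t(u)\le t(b)$. In either case succession arcs complete the step.

Suppose instead that the exit is the acknowledge rule of $e_j$, in the list for $\kappa=K(u)$. The exits from $u$ to $\kappa$ form a route of acknowledge rules and plain rules. Its channels are among $e_1,\dots,e_j$.

A plain rule that follows an unconditional rule is itself unconditional. The route therefore splits into pieces, each made of an acknowledge rule, then conditional plain rules, then unconditional plain rules. Let $H$ be the total offset of the unconditional plain rules on the route.

Between indices $\ell(u)$ and $\ell(\kappa)$, the original path contains an acknowledge arc for each of $e_1,\dots,e_j$. It also contains an arc for every plain rule of positive offset on the route, because screening rules have offset zero. These arcs are distinct. By Lemma 1(a) and (3),
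$$t(\kappa)-t(u)\ \ge\ H+\sum_{l\le j}\frac{2Cx_{e_l}+\beta}{r_{e_l}}\ \ge\ H+\sum_{l\le j}\frac{2n^*_{e_l}+\beta}{r_{e_l}}.\tag{4}$$

Starting from $y_{\ell(u)}$, traverse the pieces in $G(n^*)$, using Lemma 1(b) for the first two parts of each. The unconditional plain rules take exactly $H$ rounds in total. The number of rounds allowed for all these steps is at most the right side of (4). No step therefore passes round $t(\kappa)\le N$, and all the steps exist. We reach $\kappa$ by round $t(\kappa)$, and succession arcs lead on to $y_{\ell(\kappa)}$. ■

*Theorem 1:* Under Assumption 1, with $n$ given by (2), we can compute in polynomial time a vector $a\ge0$ such that
$$a\cdot x\le\eta\,T(n),\qquad T(n^*)\ge T(n)-a\cdot n^*\ \text{ for every slack vector }n^*.\tag{5}$$

*Proof:* Let $y_0,\dots,y_q$ be a longest path in $G(n)$. For $i<q$, let $\alpha_i$ be the delay of its arc leaving $y_i$, and let $F_i$ be the form given by Lemma 2 for $y_0,\dots,y_i$. Let $a$ be the coefficient vector of $\sum_i\alpha_iF_i$. Then $a\cdot x\le\eta T(n)$.

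Given $n^*$, keep the indices $i$ with $\alpha_i>0$ and $F_i(n^*)\le1$. Their arcs are not acknowledge arcs, so they belong to $G(n^*)$. If $i<i'$ are consecutive kept indices, Lemma 2 joins $y_{i+1}$ to $y_{i'}$ in $G(n^*)$. All the kept arcs therefore lie on one path, and
$$T(n^*)\ge\sum_{i:\,F_i(n^*)\le1}\alpha_i\ge\sum_i\alpha_i\bigl(1-F_i(n^*)\bigr)=T(n)-a\cdot n^*.\qquad■$$

In particular, let $x$ be a convex combination of slack vectors that meet a target $T_0$, and let $\eta<1$. Averaging (5) gives $T(n)\le T_0/(1-\eta)$. This is the approximate convexity described in Section I.

## IV. Slack Matching Algorithm

*Theorem 2:* Let a workload satisfy Assumption 1, and let $0<\epsilon\le1$. A deterministic polynomial-time algorithm finds a slack vector $n$ that meets every target within a factor $1+\epsilon$ and has cost
$$c\cdot n\ \le\ O\!\left(\frac{(d+1)\log(2\,\mathrm{OPT}/r)}{\epsilon}\right)\mathrm{OPT}+(4\mu+5\sigma+7)\sum_ec_e.\tag{6}$$

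Note that $\sum_ec_e\le\mathrm{OPT}$, since every channel has slack at least one.

The algorithm tries the budgets $B=2^j\sum_ec_e$ for $j=0,1,2,\dots$. For each budget it sets
$$C=8(d+1)\bigl(1+\lceil\log_2(2B/r)\rceil\bigr)/\epsilon$$
and gives every channel the weight $\omega_e=1$. It then performs the following steps $\lfloor2m\log_2m\rfloor+1$ times.

1. Put $W=\sum_e\omega_e$ and $x_e=\lceil B\omega_e/(c_eW)\rceil$. Compute $n$ from (2).
2. Compute $T(n)$ for every run. If $T(n)\le(1+\epsilon)T_0$ in all runs, return $n$.
3. Otherwise compute the vector $a$ of Theorem 1 for a violating run. Put $M=\max_ea_e/c_e$ and $g_e=a_e/(Mc_e)$. Multiply each $\omega_e$ by $1+g_e$.

*Proof:* In step 1 we have $x_e\ge1$ and $\sum_ex_e\le c\cdot x\le2B$. Theorem 1 thus applies with $\eta\le\epsilon/8$. Let $n^*$ be an optimal slack vector. In step 3,
$$a\cdot n^*\ge T(n)-T_0>\tfrac\epsilon2T(n)\ge4\,a\cdot x.\tag{7}$$
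In particular, $M>0$.

We claim that the algorithm returns whenever $B\ge\mathrm{OPT}$. Put $q_e=c_en_e^*/B$, so that $\sum_eq_e\le1$. For one update, let $\gamma=\sum_eg_e\omega_e/W$. Then $a\cdot x\ge MB\gamma$ and $a\cdot n^*=MB\sum_eg_eq_e$. By (7), $\sum_eg_eq_e\ge4\gamma$.

Let $\Gamma$ be the sum of $\gamma$ over the updates made so far with this budget. Each update multiplies $W$ by $1+\gamma$, and $1+g\ge2^g$ for $0\le g\le1$. Therefore
$$\ln m+\Gamma\ \ge\ \ln W\ \ge\ \sum_eq_e\ln\omega_e\ \ge\ (4\ln2)\,\Gamma\ \ge\ 2\Gamma.$$
So $\Gamma\le\ln m$ and $W\le m^2$. Every update doubles some weight, so there are at most $2m\log_2m$ updates. This proves the claim.

The algorithm thus stops with $B<2\,\mathrm{OPT}$. By (2), its cost is at most $8CB+(2\beta+\sigma+1)\sum_ec_e$, which gives (6).

If $N$ is the length of the longest run, then $\mathrm{OPT}\le N\sum_ec_e$. The workload is therefore simulated $O(m\log(2m)\log(2N))$ times. Since $x$ is integral and bounded by $2B$, all numbers have polynomial length. ■

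## V. Applications

### A. Unconditional Communication

If every rule is active in every round, Assumption 1 holds with $d=\mu=\sigma=0$ and $r=1$. The cost ratio is then $O(\log(2\,\mathrm{OPT})/\epsilon)$ for every topology and every sequence of delays. This includes buffer allocation, for given service times, in production lines and fork–join networks of single servers with blocking. Each server has a start transition and a finish transition, and its service times are the delays between them.

### B. Mean Cycle Time under Random Data

Suppose the rounds are independent and identically distributed, and that we can sample them. A round determines its active transitions and rules, and the delays of the arcs starting in it. These may be correlated in any way within the round. The *mean cycle time* is the upper limit of $\mathbb E\,T/N$ as $N\to\infty$.

*Corollary 1:* Suppose that every run satisfies parts 1 and 2 of Assumption 1. Suppose also that the delays of a round sum to at most $D\tau_0$, where $D\ge1$. Let $0<\epsilon\le1$ and $N\ge D/\epsilon$. Let $\mathrm{OPT}_N<\infty$ be the least cost of achieving $\mathbb E\,T\le N\tau_0$ over $N$ rounds.

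In time polynomial in $N$ and the size of the system, we can find, with probability at least $2/3$, a slack vector with mean cycle time at most $(1+5\epsilon)\tau_0$ and cost
$$O\bigl((d+1)\log(2N\,\mathrm{OPT}_N)/\epsilon+\mu\bigr)\,\mathrm{OPT}_N.$$

*Proof:* Sample $s=\Theta(D^2m\log(2N)/\epsilon^2)$ runs of $N$ rounds. Only the $N^m$ slack vectors with entries at most $N$ matter, and $T\le ND\tau_0$. By Hoeffding's inequality, with probability at least $0.9$, the sample mean of $T(n)$ is within $\epsilon N\tau_0$ of its expectation for all $n$.

Let $p_e$ be the probability that $e$ is used in a round. The count $Y=|R_e\cap I|$ is binomial. Markov's inequality applied to $2^{Y}$ and $2^{-Y}$ shows that each of the events $Y\ge2p_e|I|+\sigma$ and $Y\le p_e|I|/2-\sigma$ has probability at most $2^{-\sigma}$. With probability at least $0.9$, therefore, (1) holds in all samples with $\sigma=O(\log(2msN))$ and $r_e=\max(1,\lceil Np_e\rceil)/N$. The algorithm finds equally good rates by trying all multiples of $1/N$.

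The inequalities (5) can be averaged over runs, so the proof of Theorem 2 applies unchanged to a target on the sample mean. Use the target $(1+\epsilon)N\tau_0$, which can be met at cost $\mathrm{OPT}_N$. Since $m\le\mathrm{OPT}_N$, the output has the stated cost. It also satisfies $\mathbb E\,T\le(1+4\epsilon)N\tau_0$.

Finally, cut a long run into blocks of $N$ rounds. A path splits into paths inside the blocks and at most one arc leaving each block. Each such arc has delay at most $D\tau_0\le\epsilon N\tau_0$. This gives the bound on the mean cycle time. ■

## VI. Lower Bounds

The *slowdown* of a slack vector is the largest ratio $T/T_0$ over the runs. QP denotes deterministic quasi-polynomial time. We use three known results, in which $\nu$ is the size of the instance.

- Hitting set, which is equivalent to set cover, is NP-hard to approximate within $\frac12\ln\nu$ [9].
- Hitting set with sets of size $k\ge3$ is NP-hard to approximate within any constant below $k-1$ [8].
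- In *label cover*, each edge $uv$ of a bipartite graph has a map $\pi$ from the labels of $u$ to those of $v$. A cover is a set of vertex–label pairs that contains, for each edge, some $(u,\alpha)$ together with $(v,\pi(\alpha))$. For every $\delta>0$, the smallest cover cannot be approximated within $2^{\log^{1-\delta}\nu}$ in polynomial time unless NP $\subseteq$ QP [2], [13].

The reductions share some conventions. Every transition is active in every round. A channel from $u$ to $v$ has a fixed rule $(u,v)$ of offset zero and an acknowledge rule $(v,u)$, active in the same rounds. A transition *works* in round $t$ if its succession arc from $t$ to $t+1$ has delay one. All other delays are zero.

Channels are of two kinds. A *probe* $e$ runs from its own transition $e^-$ to its own transition $e^+$ and is used in every round. A path crosses it backwards, from $e^+$ to $e^-$, in $n_e$ rounds.

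The other channels are *links*. A link costs one. Each probe has a *nominal* cost, which we multiply by $N$ times the number of links, where $N$ is the length of the longest run. Giving every link slack $N$ then costs one nominal unit and never increases $T$. We may therefore reason as if links had no acknowledge arcs.

### A. The Logarithmic Factor

*Theorem 3:* There is a constant $\delta>0$ such that, unless NP $\subseteq$ QP, no polynomial-time algorithm always achieves slowdown below 2 at cost at most $\delta\log(\mathrm{OPT})\cdot\mathrm{OPT}$. This holds even if each run uses each channel either always or never, so that $d=\mu=\sigma=0$ and $r=1$.

*Proof:* Take a hitting set instance of size $\nu$, with ground set $\Xi$ of at least two elements. Put
$$h=4+\lceil\ln\nu\rceil,\qquad J=\mathbb Z_{2^h}\times[h],\qquad\theta_\ell=|\Xi|4^\ell,\qquad U=|\Xi|\,4^hh\,|J|.$$
For each $\xi\in\Xi$, each *level* $\ell\in\{0,\dots,h-1\}$ and each $j\in J$, create a probe $(\xi,\ell,j)$ of nominal cost $4^{h-\ell}$.

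Add transitions $w_0,\dots,w_{2^h-1}$. For $p\ge1$, let $\ell(p)$ be the exponent of 2 in $p$. In every run, $w_p$ works in round $t_p$, where $t_0=1$ and $t_p=t_{p-1}+1+\theta_{\ell(p)}$. The target is $2^{h-1}$.

There is one run for each choice of

- a set $A$ of the instance, listed in a fixed order,
- a partition of $A$ into at most $h/2$ nonempty intervals, called *pieces*,
- an assignment of distinct levels to the pieces, and
- shifts $s_1,\dots,s_h\in\mathbb Z_{2^h}$.

If level $\ell(p)$ has no piece, the run uses a link from $w_{p-1}$ to $w_p$. If it has the piece $Q$, the run uses links that join $w_{p-1}$ to $w_p$ by $h$ parallel *strings*. String $i$ crosses backwards, in order, the probes $(\xi,\ell(p),(p+s_i,i))$ for $\xi\in Q$. These links are used in every round, and all other links are unused. No probe lies on two strings.

We need at most one link per ordered pair of transitions. The system, each run and OPT are thus polynomially bounded in $\nu$, and there are $2^{O(\log^2\nu)}$ runs.

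**From a hitting set to slack.** Let $Y$ be a hitting set. Give the probe $(\xi,\ell,j)$ slack $2\theta_\ell$ if $\xi\in Y$, and slack one otherwise. The nominal cost, including links, is at most $2U|Y|+U+1\le4U|Y|$.

In any run, some piece meets $Y$. Let $\ell$ be its level. Every string at this level takes at least $2\theta_\ell$ rounds. Divide the $w_p$ into consecutive blocks of size $2^{\ell+1}$. The working rounds in one block differ by at most
$$\sum_{i\le\ell}2^{\ell-i}(1+\theta_i)=2\theta_\ell-|\Xi|2^\ell+2^{\ell+1}-1<2\theta_\ell.$$
A path visits the $w_p$ in increasing order, and it must cross a string of level $\ell$ between the two halves of a block. It therefore collects work from at most one half of each block. Hence $T\le2^{h-1}$.

**From slack to a hitting set.** Let $n$ have $T<2^h$ in every run. Let $y_{\xi\ell}$ be the mean of $n_{(\xi,\ell,j)}/\theta_\ell$ over $j$, and let $z_\xi$ be the mean of $y_{\xi\ell}$ over $\ell$. The probes have total nominal cost $UZ$, where $Z=\sum_\xi z_\xi$.

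We claim that every set $A$ either contains a $\xi$ with $z_\xi>1/8$ or has $\sum_{\xi\in A}z_\xi>h/32$. Suppose $A$ does neither. Cut it greedily into intervals of $z$-sum at most $1/4$. All but the last have sum above $1/8$, so there are at most $h/4+1\le h/2$ pieces.

For each piece $Q$, at least $h/2$ levels satisfy $\sum_{\xi\in Q}y_{\xi\ell}\le1/2$. We can therefore assign distinct such levels to the pieces. At the level of $Q$, call $j$ *slow* if $\sum_{\xi\in Q}n_{(\xi,\ell,j)}>\theta_\ell$. At most half of $J$ is slow.

Choose the shifts independently and uniformly. For a given $p$ whose level has a piece, the $h$ strings are slow independently, with probabilities whose mean is at most $1/2$. By the AM–GM inequality, all are slow with probability at most $2^{-h}$. There are fewer than $2^h$ values of $p$, so some choice of shifts leaves each of them a string that is not slow. In that run one path collects all $2^h$ units of work. This contradiction proves the claim.

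Now take the at most $8Z$ elements with $z_\xi>1/8$. The vector $32z/h$ is a fractional hitting set for the remaining sets. The greedy algorithm hits them with at most $(1+\ln\nu)\cdot32Z/h\le32Z$ elements [14]. We obtain a hitting set of size at most $40Z$.

A cost ratio $\rho$ for slack matching thus gives ratio $160\rho$ for hitting set in quasi-polynomial time. Since $\log\mathrm{OPT}=O(\log\nu)$, the theorem follows. ■

### B. Unrestricted Conditionals and Exact Targets

*Theorem 4:* Let $\delta>0$ and assume NP $\not\subseteq$ QP. No polynomial-time algorithm achieves cost ratio $2^{\log^{1-\delta}\nu}$ on inputs of size $\nu$ in either of these cases:

(a) any slowdown below 2 is allowed, $\mu=0$, $\sigma=1$, $r\ge1/N$, and $d$ is unrestricted;

(b) the targets must be met exactly, and every channel is used in every round.

*Proof:* We reduce from label cover. Create a probe of nominal cost one for each vertex–label pair. Let $L$ be one more than the number of probes, and call a probe *long* if $n_e>L$.

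For each edge $uv$ we build a run that meets its target exactly when the long probes cover $uv$. A cover of size $K$ then gives nominal cost at most $2LK$, while a vector of nominal cost $2\rho LK$ has at most $2\rho K$ long probes. So the reduction preserves ratios up to a factor of two.

(a) We first turn any acyclic two-terminal network, whose edges are labeled by distinct probes, into a run. Number its edges $1,\dots,k$ so that the numbers increase along paths, and create a transition for each node. Suppose edge $i$ goes from $p$ to $p'$ and has label $e$. Add a link from $p$ to $e^+$ that is used only in round $2+(i-1)L$. Add a link from $e^-$ to $p'$ that is used only in round $2+iL$. The source works in round 1, the sink works in round $2+kL$, and the target is 1.

Edge $i$ can be crossed exactly when its probe is not long. Hence $T=1$ if the long probes separate the source from the sink, and $T=2$ otherwise. The run has $d\le2k$ and $\mu=0$. It satisfies (1) with $\sigma=1$ when each link is given rate $1/N$.

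For the edge $uv$, take one component for each label $\alpha'$ in the image of $\pi$, and place these components in series. The component for $\alpha'$ has an edge labeled $(v,\alpha')$ in parallel with a path labeled by the pairs $(u,\alpha)$ with $\pi(\alpha)=\alpha'$. The long probes separate this network exactly when they cover $uv$.

(b) Add one transition $w$, with links from every $e^-$ to $w$ and from $w$ to every $e^+$. For the edge $uv$, let $D_1,\dots,D_k$ be the sets $\{(u,\alpha),(v,\pi(\alpha))\}$, and put $t_i=1+(i-1)(L+2)$. In the run, $w$ works in rounds $t_1,\dots,t_{k+1}$, and $e^+$ works in round $t_i+1$ for each $e\in D_i$. The target is $2k$.

A path collects at most one unit per round, so $T\le2k+1$. The only way to leave the transition $e^+$ is to cross $e$. Thus $(e^+,t_i+2)$ reaches $(w,t_{i+1})$ exactly when $e$ is not long. It follows that $T\le2k$ exactly when both probes of some $D_i$ are long. ■

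### C. Chains of Buffers

In a linear chain of buffers, each unit of slack also adds latency. This rules out the guarantee of Theorem 2.

*Theorem 5:* Change the model so that the fixed rule of each channel $e$ has delay $n_e$. Unless P = NP, no polynomial-time algorithm achieves slowdown at most $3/2$, at any cost, on all workloads whose targets can be met. This holds with $d\le12$, $\mu=0$ and $\sigma=1$.

*Proof:* Take a hitting set instance with sets of size six, and an integer $K\ge1$. Create a probe for each element, and define $L$ and long probes as before. For each set, build the run of Theorem 4(a) for a path of six edges. Replace its two unit delays by a number $\Delta$, and set its target to $5\Delta/4$. Add a run of one round in which new links join all the probes into a forward chain. Its target is $L(K+2)$.

Suppose there is a hitting set of size $K$. Give its probes slack $L+1$ and all other channels slack one. The one-round run meets its target. In the other runs the links are used only once, so they have no acknowledge arcs, and no path collects both large delays. The latencies on a path total at most $N\sum_en_e$, which is at most $\Delta/4$ for a suitable polynomially bounded $\Delta$. So all targets are met.

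Conversely, suppose the slowdown is at most $3/2$. Since $2\Delta>\frac32\cdot\frac54\Delta$, the long probes form a hitting set. The one-round run bounds their number by $\frac32(K+2)\le4.5K$. Trying every $K$ gives a $4.5$-approximation for sets of size six, which is NP-hard. ■

## VII. Prior Work

Prakash and Martin [18] and Beerel et al. [3] give MILP formulations for unconditional systems with constant delays. Kim and Beerel [12] prove that a related pipeline optimization problem is NP-complete, and Prakash [17] does so for slack matching. These formulations account for the latency of each added buffer, whereas Theorem 2 holds channel latencies fixed.

Gill, Gupta and Singh [11] estimate the throughput of hierarchical systems with choice and use the estimate for slack matching. Their block structure motivates Example 1. Najibi and Beerel [16] treat Markov-driven modes by optimizing a bound on the average cycle time. Venkataramani and Goldstein [20] give a heuristic that repeatedly finds bottlenecks and inserts buffers. Our algorithm has a similar loop, and Theorem 1 supplies its guarantee.

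For FIFO sizing, Soviani and Edwards [19] give an exact search and a heuristic. FIFOAdvisor [1] applies black-box search to execution traces, and it also handles traces that do not fit our model of rounds. Brodsky, Pedersen and Wagner [4] show that minimizing buffers to avoid deadlock is NP-hard. Our lower bounds concern systems that never deadlock.

In queueing networks, Dallery, Liu and Towsley [7] prove that throughput is concave in the buffer sizes for a restricted class of service distributions. Theorem 1 is an approximate counterpart that holds for each individual sequence of delays. Weiss and Stolletz [21] solve sampled buffer allocation problems exactly by Benders decomposition, without a polynomial time bound.

Two algorithmic ideas are borrowed. The strategy of either rounding a fractional point or finding an inequality that it violates goes back to Carr et al. [6]. The scaled multiplicative update follows Garg and Könemann [10]. Last-exit trees are also a standard device. We have not found Theorem 1, or approximation bounds like those of Theorems 2–5, in earlier work.

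## VIII. Conclusions and Future Work

For FIFOs of fixed latency, slack matching with data-dependent delays admits a logarithmic approximation at slowdown $1+\epsilon$. The same holds with conditional communication of bounded branching depth, bounded offsets and steady rates. For fixed $\epsilon<1$ and fixed parameters in Assumption 1, the best polynomial-time cost ratio is $\Theta(\log\mathrm{OPT})$, unless NP $\subseteq$ QP.

The constants in Theorem 2 are large, and we have not implemented the algorithm. The inequality $a\cdot n^*\ge T(n)-T_0$ holds for every feasible $n^*$ whatever the value of $C$, so it may also be useful as a cutting plane in exact solvers.

Two questions remain. Theorem 3 uses runs that activate different sets of channels, and we do not know whether a single unconditional run admits a constant ratio for fixed $\epsilon$. Theorem 4(a) uses precisely timed communications, and we do not know whether the dependence on $d$ can be removed for independent random rounds.
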